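# Differentially Private Learning of Exponential Mixtures: Privacy and Sampling Pay for Different Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal constant factor, how many samples are needed to privately learn a mixture of $k$ exponential distributions to total variation error $\alpha$. The result covers every $2\le k\le\infty$, every ratio $R\ge10$ between the largest and smallest admissible rate, and both pure and approximate differential privacy. It assumes no separation between components. Sampling error and privacy turn out to be governed by different dimensions: for bounded $R$ and $k\le\ln(1/\alpha)$, the sample complexity is $\Theta(\sqrt k/\alpha^2+k/(\alpha\epsilon))$. The main tool is a bound of $O(k\ln(2+\ln R/k))$ on the doubling dimension of the family. It remains valid where components collide or vanish, and we prove it by a maximum principle for Laplace transforms.

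## 1 Introduction

An exponential model for waiting times assumes that everyone in the population shares one rate. When the rate varies between individuals, the observed law is a mixture of exponentials. Such mixtures explain decreasing failure rates in reliability data (Proschan, 1963), and they are a standard way to fit Pareto and Weibull tails in network modeling (Feldmann and Whitt, 1998).

These records usually describe people, so it is natural to learn the mixture under differential privacy (DP) (Dwork et al., 2006). Mahpud and Sheffet (2025) treat a single exponential with rate in $[\lambda_{\min},\lambda_{\max}]$. Their pure DP learner has a doubly logarithmic dependence on $R=\lambda_{\max}/\lambda_{\min}$, which they remove under approximate DP. They name mixtures as a direction for further work.

General tools already show that these mixtures are privately learnable. Private hypothesis selection over a cover (Bun et al., 2019; Aden-Ali et al., 2021) learns $k$ components with $O\big(k\ln(\ln R/\alpha)\,(1/\alpha^2+1/(\alpha\epsilon))\big)$ samples. For univariate Gaussian mixtures, Ashtiani et al. (2024) obtain a bound that is linear in $k$ up to logarithmic factors. Afzali et al. (2026a) show that learnable distribution classes are privately learnable in general, and Afzali et al. (2026b) learn log-concave mixtures in the local model. We know of no earlier bound for exponential mixtures that is tight up to constants. One obstacle is that the family is singular where components merge. The local entropy bounds we know for mixtures have constants that depend on the center of the ball (Gassiat and van Handel, 2014) or on $k$ (Doss et al., 2023).

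Where tight bounds are known, they usually have the form $d/\alpha^2+d/(\alpha\epsilon)$, with the same dimension $d$ in both terms. Discrete distributions are the basic example (Acharya et al., 2021). This leads to our question: *how many parameters of an exponential mixture does privacy pay for, and is it the number that sampling pays for?* The two numbers differ, and we compute both.

**Theorem 1.1.** There is a universal $\alpha_0>0$ such that the following holds. Let $2\le k\le\infty$, $10\le R<\infty$, $\alpha\le\alpha_0$, $\beta\le1/10$, $\epsilon\le1$ and $0\le\delta\le(\alpha\beta\epsilon)^2$. Put $h=\min\{k,\ln(1/\alpha)\}$ and

$$d_{\rm s}=\min\Big\{k,\ h\ln\big(1+\sqrt{R/h}\big)\Big\},\qquad d_{\rm p}=\min\{k,\ h\ln R\},\qquad \ell=\min\Big\{\ln\Big(2+\frac{\ln R}{k}\Big),\ \ln\frac1\delta\Big\}.$$

Consider $(\epsilon,\delta)$-DP learning of mixtures of at most $k$ exponentials with rates in $[\lambda_{\min},\lambda_{\max}]$, to total variation error $\alpha$ with probability $1-\beta$. Its sample complexity is

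$$\Theta\left(\frac{d_{\rm s}+\ln(1/\beta)}{\alpha^2}+\frac{d_{\rm p}\,\ell+\ln(1/\beta)}{\alpha\epsilon}\right).$$

If $k<\infty$ and $\delta>0$, the same formula holds with no bounds on the rates, with $d_{\rm s}=d_{\rm p}=k$ and $\ell=\ln(1/\delta)$.

Section 3 gives the pure DP learner, and Section 4 transfers the theorem to Pareto mixtures. Section 5 proves the lower bounds. Section 6 treats unbounded rates and completes the proof.

For constant $\beta$, our contributions can be read as follows.

- **Two dimensions.** For bounded $R$ the complexity is $\Theta(\sqrt h/\alpha^2+h/(\alpha\epsilon))$. Privacy is therefore free only when $\epsilon\gtrsim\alpha\sqrt h$, as opposed to the usual $\epsilon\gtrsim\alpha$.
- **The cost of the range.** Two components already need $\Theta(1/\alpha^2+\ln\ln R/(\alpha\epsilon))$ samples under pure DP. For one component, the range costs only $O(\ln\ln R/\epsilon)$.
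- **Saturation.** Components beyond $\ln R\cdot\ln(1/\alpha)$ cost nothing, so the theorem covers arbitrary mixing distributions.
- **Geometry.** Every total variation ball of $k$-mixtures is covered by $\exp(O(k\ln(2+\ln R/k)))$ balls of half the radius.

The gap between $d_{\rm s}$ and $d_{\rm p}$ comes from the tail. For bounded $R$, most directions in which a mixture can move are located where the density is small. Sampling noise is small there too, but the noise required for privacy is not. A related square root separates the $L^2$ and Hellinger rates for Gaussian mixtures without privacy (Kim, 2014).

## 2 Preliminaries

We write $C,c$ for positive universal constants, which may change from line to line.

### 2.1 Differential Privacy

Two datasets are neighbors if they differ in one record. An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(X)\in E]\le e^\epsilon\Pr[\mathcal M(X')\in E]+\delta$ for all neighbors $X,X'$ and all events $E$. It is $\epsilon$-DP if this holds with $\delta=0$.

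**Lemma 2.1** (Karwa and Vadhan, 2018, Lemma 6.1). Let $\mathcal M$ be $(\epsilon,\delta)$-DP with $\epsilon\le1$, let $\mathrm{TV}(P,Q)\le t$, and put $\epsilon'=6\epsilon nt$. Then $\Pr_{P^n}[\mathcal M\in E]\le e^{\epsilon'}\Pr_{Q^n}[\mathcal M\in E]+4e^{\epsilon'}n\delta t$. In particular,

$$\Pr_{P^n}[\mathcal M\in E]\le e^{12\epsilon nt}\Big(\Pr_{Q^n}[\mathcal M\in E]+\delta/\epsilon\Big).$$

### 2.2 Probabilistic Background

We identify distributions with their densities and write $P_n$ for the empirical distribution. For a family of sets $\mathcal S$, let $\|P-Q\|_{\mathcal S}=\sup_{S\in\mathcal S}|P(S)-Q(S)|$.

**Lemma 2.2.** Partition $[0,\infty)$ into intervals $J_i$, and let $N_i\ge1$. Let $\mathcal S$ consist of the sets that meet each $J_i$ in at most $N_i$ intervals. With probability at least $1-\beta$,

$$\|P_n-P\|_{\mathcal S}\le C\sum_i\sqrt{N_iP(J_i)/n}+\sqrt{\ln(1/\beta)/(2n)}.$$

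*Proof.* Over a class of VC dimension $V$, the expected uniform deviation on $m$ samples is at most $C\sqrt{V/m}$ (Devroye and Lugosi, 2001). Condition on the number $n_i$ of samples in $J_i$. The expected deviation inside $J_i$ is then at most $C\sqrt{N_in_i}/n+|n_i/n-P(J_i)|$, and this has mean at most $C\sqrt{N_iP(J_i)/n}$. Sum over $i$ and apply McDiarmid's inequality. ∎

We also use Cauchy's estimate in the following form. If a holomorphic function is bounded by $M$ on a disk of radius $r$, its first $N$ Taylor terms at the center approximate it within $M\theta^N/(1-\theta)$ on the concentric disk of radius $\theta r$.

### 2.3 Exponential Mixtures

Let $e_\lambda(x)=\lambda e^{-\lambda x}$ for $x\ge0$. The class $\mathcal H_k(\Lambda)$ consists of the densities $\int e_\lambda\,d\pi(\lambda)$, where $\pi$ is a probability measure on at most $k$ points of $\Lambda$. For $k=\infty$, any $\pi$ on $\Lambda$ is allowed. After rescaling, the bounded problem has $\Lambda=[1,R]$. A *cell* is an interval $[2^b,2^{b+1})$ with $b\in\mathbb Z$.

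Put $\gamma=\alpha/40$ and $N=\lceil\log_2(10/\gamma)\rceil$. Let $\mathcal F_0\subseteq\mathcal H_k([1,R])$ consist of the mixtures with at most $N$ rates in each cell. The next lemma is the usual moment matching argument (Ghosal and van der Vaart, 2001).

**Lemma 2.3.** Every member of $\mathcal H_k([1,R])$ is within total variation $\gamma$ of a member of $\mathcal F_0$.

*Proof.* The map $\lambda\mapsto e_\lambda$ is holomorphic from $\{\operatorname{Re}\lambda>0\}$ to $L^1$, with $\|e_\lambda\|_1=|\lambda|/\operatorname{Re}\lambda$. For a cell $[\mu,2\mu)$, this norm is at most $5$ on the disk $|\lambda-3\mu/2|\le\mu$. So $N$ Taylor terms approximate $e_\lambda$ within $10\cdot2^{-N}$ throughout the cell.

Suppose the restriction of $\pi$ to the cell is not supported on $N$ points. By Carathéodory's theorem, we may replace it by a measure on $N$ admissible rates of the cell with the same moments of orders $0,\dots,N-1$. Over all cells, the density changes by at most $20\cdot2^{-N}\le2\gamma$ in $L^1$. ∎

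## 3 Pure Differentially Private Algorithm for Learning Exponential Mixtures

The learner is the minimum distance estimator of Yatracos (1985), made private by the exponential mechanism (McSherry and Talwar, 2007), as in Aden-Ali et al. (2021). The new ingredients are a local covering bound, which controls the cost of privacy, and a small family of test sets, which controls the cost of sampling.

### 3.1 Local Covers

**Lemma 3.1.** For every list of $K$ cells, with repetitions allowed, there is a linear space $V\subset L^1(0,\infty)$ of dimension at most $CK$ with the following property. If $g(x)=\sum_{j=1}^Kc_je^{-\lambda_jx}$, where $c_j\in\mathbb R$ and $\lambda_j$ lies in the $j$th cell, then some $v\in V$ satisfies $\|g-v\|_1\le\|g\|_1/8$.

The error is relative to $\|g\|_1$, which cancellation can make arbitrarily small compared with the coefficients. Approximating each term separately therefore does not work. The proof, in Appendix A.1, assigns to each $x$ a local frequency $r(x)$ with $\int r=O(K)$. It then shows that on $[x,2x)$ the function $g$ behaves like a polynomial of degree $O(1+xr(x))$.

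**Corollary 3.2.** Let $k<\infty$, and let $\Lambda$ meet at most $L$ cells. Every total variation ball in $\mathcal H_k(\Lambda)$ is covered by $e^D$ balls of half its radius, where $D=Ck\ln(2+L/k)$.

*Proof.* In the ball of radius $r$ about $f_0$, take any set of mixtures $f$ with pairwise distances above $r/2$. The functions $(f-f_0)/(2r)$ are sums of $2k$ exponentials. They have $L^1$ norm at most $1$ and pairwise $L^1$ distances above $1/2$.

Group these functions by their multiset of cells. There are at most $\binom{2k+L}{2k}\le(e(1+L/2k))^{2k}$ groups. Within a group, the approximants from Lemma 3.1 have norm at most $9/8$ and pairwise distances above $1/4$. Comparing volumes in $V$ bounds their number by $10^{\dim V}$. A maximal set of such mixtures gives the cover. ∎

### 3.2 Test Sets

**Lemma 3.3.** There is a family $\mathcal S$ with the following two properties.

1. For all $f,f'\in\mathcal F_0$, we have $\|f-f'\|_{\mathcal S}\ge\frac12\mathrm{TV}(f,f')-\gamma$.
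2. For every $P\in\mathcal H_k([1,R])$, with probability at least $1-\beta$ we have $\|P_n-P\|_{\mathcal S}\le C\sqrt{(d_{\rm s}+\ln(1/\beta))/n}$.

Moreover, for $k<\infty$, the family of unions of $2k$ intervals has both properties on all of $\mathcal H_k((0,\infty))$, with $k$ in place of $d_{\rm s}$.

The proof is in Appendix A.2. It derives test sets from piecewise polynomial approximations, as in Chan et al. (2014). The saving comes from approximating differences of mixtures, and only to constant relative error.

### 3.3 The Learner

> **Algorithm 1: Private Mixture Learning**
>
> **Input:** $n$ samples, a class $\mathcal F$, a family $\mathcal S$, and parameters $\gamma,\epsilon$.
>
> 1. Fix a maximal subset $\mathcal N\subseteq\mathcal F$ with pairwise total variation distances above $\gamma$.
> 2. Output $f\in\mathcal N$ with probability proportional to $\exp(-\epsilon n\|P_n-f\|_{\mathcal S}/2)$.

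In our applications $\mathcal N$ is finite, by Corollary 3.2.

**Lemma 3.4** (Privacy of Algorithm 1). Algorithm 1 satisfies $\epsilon$-DP.

*Proof.* It is the exponential mechanism for a score of sensitivity $1/n$. ∎

**Lemma 3.5** (Utility of Algorithm 1). Let $\mathcal F\subseteq\mathcal H_{k'}(\Lambda)$, where $\Lambda$ meets at most $L$ cells, and let $\mathcal S$ have property 1 on $\mathcal F$. Suppose that $P$ is within $\gamma$ of a member of $\mathcal F$, that $\|P_n-P\|_{\mathcal S}\le\gamma$, and that

$$n\ge C\,\frac{k'\ln(2+L/k')+\ln(1/\beta)}{\alpha\epsilon}.$$

Then the output is within $\alpha$ of $P$ with probability at least $1-\beta$.

*Proof.* We sum over shells, as in Le Cam (1973). Choose $f_*\in\mathcal N$ with $\mathrm{TV}(P,f_*)\le2\gamma$, so that $\|P_n-f_*\|_{\mathcal S}\le3\gamma$. If $2^j\gamma<\mathrm{TV}(f,f_*)\le2^{j+1}\gamma$ with $j\ge5$, property 1 gives

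$$\|P_n-f\|_{\mathcal S}-\|P_n-f_*\|_{\mathcal S}\ge2^{j-1}\gamma-7\gamma\ge2^{j-2}\gamma .$$

Let $D=Ck'\ln(2+L/k')$. By Corollary 3.2, this shell is covered by $e^{D(j+2)}$ balls of radius $\gamma/2$. Each contains at most one point of $\mathcal N$. The probability of an output farther than $32\gamma$ from $f_*$ is therefore at most

$$\sum_{j\ge5}\exp\big(D(j+2)-2^{j-3}\epsilon n\gamma\big)\le\beta .$$

Any other output is within $34\gamma<\alpha$ of $P$. ∎

**Theorem 3.6.** The class $\mathcal H_k([1,R])$ has an $\epsilon$-DP learner with error $\alpha$, failure probability $\beta$, and sample size

$$O\left(\frac{d_{\rm s}+\ln(1/\beta)}{\alpha^2}+\frac{d_{\rm p}\ln(2+\ln R/k)+\ln(1/\beta)}{\alpha\epsilon}\right).$$

*Proof.* Run Algorithm 1 with $\mathcal F_0$ and the family from Lemma 3.3. The interval $[1,R]$ meets $L=O(\ln R)$ cells, and members of $\mathcal F_0$ have at most $k'=\min\{k,NL\}=O(d_{\rm p})$ components. Either $k'=k$ or $L/k'\le1$. In both cases $\ln(2+L/k')=O(\ln(2+\ln R/k))$. Now apply Lemma 2.3, and apply Lemmas 3.3 and 3.5 with failure probability $\beta/2$ each. ∎

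**Remark** (One component). For $k=1$, the net has $O(\ln R/\gamma)$ points, and a ball of radius $r\in[\gamma,1/2]$ contains $O(r/\gamma)$ of them. The same shell argument then needs only

$$O\left(\frac{\ln(1/\beta)}{\alpha^2}+\frac{\ln(1/\beta)}{\alpha\epsilon}+\frac{\ln\ln R}{\epsilon}\right)$$

samples. This is the additive range cost familiar from Karwa and Vadhan (2018). It rules out the lower bound $\Omega(\ln\ln R/(\alpha\epsilon))$ implied by Lemma 5.2 of Mahpud and Sheffet (2025). That proof substitutes $\alpha$ for pairwise distances known only to be *at least* $\alpha$, whereas Lemma 2.1 requires an upper bound. Section 5 shows that this product form is correct once $k\ge2$.

## 4 Applications to Pareto Mixtures

The map $x\mapsto\ln(x/x_m)$ sends the Pareto law with scale $x_m$ and shape $a$ to $e_a$. Mahpud and Sheffet (2025) use this reduction for a single Pareto law. The map is a bijection that acts on each record separately, so it preserves mixtures, total variation and privacy in both directions.

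**Corollary 4.1.** Theorem 1.1 holds for mixtures of Pareto laws with a common known scale and shapes in $[a_{\min},a_{\max}]$, with $R=a_{\max}/a_{\min}$.

## 5 Lower Bounds for Learning Exponential Mixtures

Throughout this section the parameters are as in Theorem 1.1, and the learner may output any distribution.

Call probability densities $\phi_1,\phi_2,\dots$ *separated* if there are disjoint sets $S_i$ with $\int_{S_i}\phi_i\ge3/4$. Integrating against $\sum_i\operatorname{sgn}(a_i)1_{S_i}$ shows that

$$\Big\|\sum_ia_i\phi_i\Big\|_1\ge\frac12\sum_i|a_i|.\tag{1}$$

We use the following version of the private Assouad method (Acharya et al., 2021).

**Lemma 5.1.** Let $\{\phi_{i,j}:i\in[p],\,j\in[M]\}$ be separated, and let $f_0$ be a density. Suppose that

$$f_v=(1-40\alpha)f_0+\frac{40\alpha}{p}\sum_{i=1}^p\phi_{i,v_i}$$

belongs to $\mathcal H_k([1,R])$ for every $v\in[M]^p$. Then every $(\epsilon,\delta)$-DP learner needs

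$$n\ge\frac{p}{480\,\alpha\epsilon}\ln\frac{0.8}{1/M+\delta/\epsilon}.$$

If in addition $M=2$ and $\phi_{i,j}\le Cpf_0$ for all $i,j$, then it needs $n=\Omega(p/\alpha^2)$.

*Proof.* If $v$ and $v'$ differ in $m$ coordinates, (1) gives

$$20\alpha m/p\le\mathrm{TV}(f_v,f_{v'})\le40\alpha m/p .$$

Decode the learner's output to a nearest $f_{\hat v}$. With probability at least $0.9$, at most $p/10$ coordinates of $\hat v$ are wrong. So the expected number of wrong coordinates is at most $p/5$. By averaging, there are a coordinate $i$ and values of the other coordinates such that $\Pr[\hat v_i=v_i]\ge0.8$ for uniform $v_i$.

Compare each of these $M$ distributions with the first of them, using Lemma 2.1 and the event $\{\hat v_i=v_i\}$. These events are disjoint, so averaging gives

$$0.8\le e^{480\alpha\epsilon n/p}\,(1/M+\delta/\epsilon).$$

This is the first claim.

For the second claim, note that $f_v\ge f_0/2$. For $v,v'$ differing only in coordinate $i$,

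$$\mathrm{KL}(f_v\|f_{v'})\le\chi^2(f_v\|f_{v'})\le2\Big(\frac{40\alpha}{p}\Big)^2\int\frac{\phi_{i,1}^2+\phi_{i,2}^2}{f_0}\le\frac{C\alpha^2}{p}.\tag{2}$$

A test with success probability $0.8$ requires $\mathrm{TV}(f_v^n,f_{v'}^n)\ge0.6$. Pinsker's inequality completes the proof. ∎

The densities $\phi_{i,j}$ need not be mixtures. They may have large negative coefficients, provided that $f_0$ absorbs them. The next lemma supplies many such densities.

**Lemma 5.2.** Let $q\ge1$ be an integer, and let $a\ge1$ and $\nu>0$. There are $\lfloor cq/\sqrt a\rfloor$ separated densities

$$\phi_i=\sum_{0\le j<10q}c_{ij}\,e_{\nu(1+j/a)},\qquad |c_{ij}|\le e^{Cq},\qquad \phi_i\le\frac{Cq}{\sqrt a}\,e_\nu .$$

When $a=1$, one can also require that $c_{ij}=0$ for $j<q$, and that the sets $S_i$ lie in $[1/(4\nu),5/(4\nu))$.

The proof is in Appendix A.3.

**Theorem 5.3.** Every $(\epsilon,\delta)$-DP learner for $\mathcal H_k([1,R])$ needs

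$$n=\Omega\left(\frac{d_{\rm s}+\ln(1/\beta)}{\alpha^2}+\frac{d_{\rm p}\ell+\ln(1/\beta)}{\alpha\epsilon}\right).$$

*Proof.* It suffices to obtain each term separately.

*Confidence.* The densities $e_1$ and $e_{10}$ are separated by the threshold $x=1/5$. Use them in the construction of Lemma 5.1, with $p=1$, $M=2$ and $f_0=(e_1+e_{10})/2$. The learner distinguishes the two resulting mixtures with both error probabilities at most $\beta$.

Lemma 2.1 gives $1-\beta\le2\beta e^{480\alpha\epsilon n}$. The Bretagnolle–Huber inequality and (2) give $2\beta\ge\frac12e^{-Cn\alpha^2}$. These yield both terms involving $\ln(1/\beta)$.

*Blocks.* Let $h_0$ be a large constant, and take $\alpha_0\le e^{-h_0}$. If $h<h_0$, then $d_{\rm s},d_{\rm p}\le k<h_0$. The confidence bound then already gives $d_{\rm s}/\alpha^2$ and $d_{\rm p}/(\alpha\epsilon)$. In proving these two terms we may therefore assume $h\ge h_0$.

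Set $q=\lfloor c_1h\rfloor$ for a small constant $c_1\le1/10$. A *block* is one application of Lemma 5.2. We use $m\le k/(10q)$ blocks. When $m>1$ they have $a=1$, and their values of $\nu$ differ by powers of $5$. Thus all their densities together are separated. Pair up the densities within each block. This gives $M=2$ and $p=\Theta(mq/\sqrt a)$, since $q/\sqrt a$ exceeds a large constant in each case below.

Let $f_0$ give weight $1/m$ to each block. Half of this weight is spread evenly over the rates that the block uses. The other half is placed on $e_\nu$ if $\nu\ge1$, and is spread evenly over the same rates otherwise.

Each rate used by a block receives weight at least $1/(40qm)$ from that block's share of $(1-40\alpha)f_0$. The block's densities change this weight by at most $40\alpha e^{Cq}/m$. Since $q\le c_1\ln(1/\alpha)$, all weights stay nonnegative when $c_1$ and $\alpha_0$ are small. Every $f_v$ is therefore a mixture of at most $10qm\le k$ exponentials. If all $\nu\ge1$, we also have $\phi_{i,j}\le Cpf_0$.

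*The dimension $d_{\rm p}$.* Take $a=1$ and $\nu=5^l/q$ for $0\le l<m$, where

$$m=\min\{\lfloor k/(10q)\rfloor,\ 1+\lfloor\log_5(R/10)\rfloor\}.$$

Only indices $j\ge q$ occur, so the rates of block $l$ lie in $[5^l,10\cdot5^l]\subseteq[1,R]$. Here $p=\Omega(d_{\rm p})$, and Lemma 5.1 gives $n=\Omega(d_{\rm p}/(\alpha\epsilon))$.

*The dimension $d_{\rm s}$.* If $R\ge10q$, take $a=1$ and $\nu=5^l$ for $0\le l<m$, where

$$m=\min\{\lfloor k/(10q)\rfloor,\ 1+\lfloor\log_5(R/(10q))\rfloor\}.$$

If $R<10q$, take a single block with $\nu=1$ and $a=10q/(R-1)$, so that $p=\Omega(\sqrt{hR})$. In both cases all rates lie in $[1,R]$, all $\nu\ge1$, and $p=\Omega(d_{\rm s})$. Lemma 5.1 gives $n=\Omega(d_{\rm s}/\alpha^2)$.

*The range.* If $\ln R\le10k$, then $\ell=O(1)$ and we are done. Otherwise put $p=k-1$ and $M=\lfloor(\log_{100}R)/k\rfloor\ge2$. The densities $e_\lambda$ with $\lambda=100,100^2,\dots,100^{pM}$ are separated by the sets $[1/(10\lambda),10/\lambda)$. Use them as the $\phi_{i,j}$, with $f_0=e_1$. Each $f_v$ has $k$ components. Since $\delta/\epsilon\le\sqrt\delta$, Lemma 5.1 gives

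$$n=\Omega\Big(\frac{k\min\{\ln M,\ln(1/\delta)\}}{\alpha\epsilon}\Big)=\Omega\Big(\frac{d_{\rm p}\ell}{\alpha\epsilon}\Big).\qquad∎$$

## 6 Finding the Relevant Rates Using Approximate Differential Privacy

Corollary 3.2 does not require $\Lambda$ to be an interval. It is therefore enough to find a list of cells that contains the rates of the important components. We use a stability-based histogram (Vadhan, 2017). This plan of coarse localization followed by selection is also that of Ashtiani et al. (2024).

> **Algorithm 2: Finding Candidate Rates**
>
> **Input:** $n$ samples and parameters $\epsilon,\delta$.
>
> 1. Set $T=(4/\epsilon)\ln(4/\delta)$.
> 2. Select each nonempty cell whose sample count is at least $T$, or whose count plus independent $\mathrm{Lap}(2/\epsilon)$ noise exceeds $T/2$.
> 3. Output $\Lambda=\{\lambda:1/\lambda\text{ lies in a selected cell}\}$.

**Lemma 6.1.** Algorithm 2 satisfies $(\epsilon,\delta)$-DP, and $\Lambda$ meets at most $2n$ cells. Suppose that $P\in\mathcal H_k((0,\infty))$ and

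$$n\ge\frac C\alpha\Big(\frac{k\ln(1/\delta)}{\epsilon}+\ln\frac1\beta\Big).$$

Then, with probability at least $1-\beta$, $P$ is within $\gamma$ of a member of $\mathcal H_k(\Lambda)$.

*Proof.* Neighboring datasets differ in at most two counts, and the decisions for different cells are independent. On those two cells, the plain rule "noisy count above $T/2$" is $\epsilon$-DP. Our rule agrees with it on both cells, except with probability at most $e^{-\epsilon T/4}=\delta/4$. Privacy follows because $1+e^\epsilon\le4$. At most $n$ cells are selected, which gives the bound on $\Lambda$.

Call the cell containing $1/\lambda$ the *home* of the component $e_\lambda$. The component gives its home probability $e^{-t}-e^{-2t}\ge1/5$, for some $t\in(1/2,1]$. Fix a set of components with total weight above $\gamma$. Count the samples that come from one of these components and land in its home. This count is binomial with mean at least $\gamma n/5\ge2kT$.

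If none of these homes is selected, the count is below $kT$. By the Chernoff bound, this has probability at most $e^{-\gamma n/40}$. A union bound over the $2^k$ sets shows that, with probability at least $1-\beta$, the missed components have total weight at most $\gamma$. Remove them and renormalize. ∎

**Theorem 6.2.** For $k<\infty$ and $0<\delta\le(\alpha\beta\epsilon)^2$, the class $\mathcal H_k((0,\infty))$ has an $(\epsilon,\delta)$-DP learner with sample size

$$O\left(\frac{k+\ln(1/\beta)}{\alpha^2}+\frac{k\ln(1/\delta)+\ln(1/\beta)}{\alpha\epsilon}\right).$$

*Proof.* Run Algorithm 2 on $n$ samples. If $\Lambda$ is empty, output $e_1$. Otherwise run Algorithm 1 on $n$ fresh samples, with $\mathcal F=\mathcal H_k(\Lambda)$ and with unions of $2k$ intervals as test sets. Each record is used in only one stage, so the procedure is $(\epsilon,\delta)$-DP.

Apply Lemmas 6.1, 3.3 and 3.5 with failure probability $\beta/3$ each. The only condition left to check is $\alpha\epsilon n\ge Ck\ln(2+2n/k)$. It holds because $n/k$ is at least a large multiple of $\ln(1/\delta)/(\alpha\epsilon)$, and $\delta\le\alpha\epsilon$. ∎

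*Proof of Theorem 1.1.* Theorem 5.3 gives the lower bound. Letting $R$ grow gives it for unbounded rates, where Theorem 6.2 matches it.

For bounded rates, Theorem 3.6 gives the upper bound unless $\ell=\ln(1/\delta)$. In that case $\ln R\ge k$, so $d_{\rm p}=k$. Also $d_{\rm s}\ge k/2$, because $h\ln(1+\sqrt{R/h})\ge\ln\sqrt R$ by Bernoulli's inequality. Theorem 6.2 then gives the bound. ∎

## 7 Conclusion

The private sample complexity of exponential mixtures is governed by a sampling dimension and a privacy dimension, and on a bounded range the first is the square root of the second. We have determined both, together with the cost of the range, up to universal constants.

Our learner enumerates a net of exponential size, and we have not optimized the constants. We do not know whether a polynomial-time algorithm attains Theorem 1.1. Lemma 3.1 relies on the Laplace transform being rational, and it would be interesting to know whether Gaussian mixtures obey a similar bound.

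## A Missing Proofs

### A.1 Proof of Lemma 3.1

Blaschke products and contour integrals are classical tools for exponential sums (Newman, 1976; Borwein and Erdélyi, 1995). Here we need a version that is local in scale, so that the errors on different cells can be added without a logarithmic loss.

Let the $j$th cell be $[2^{b_j},2^{b_j+1})$. Put $\kappa(t)=\min\{t,1/t\}^{1/2}$ and

$$A(\rho)=\sqrt2\sum_{j=1}^K\kappa(\rho/2^{b_j}),\qquad W(\rho)=\int_0^\infty|g(y)|\,\kappa(\rho y)\,dy .$$

The function $A$ depends only on the cells. From $\kappa(tt')\ge\kappa(t)\kappa(t')$ we get

$$\sum_j\kappa(\rho/\lambda_j)\le A(\rho),\qquad A(t\rho)\le\frac{A(\rho)}{\kappa(t)},\qquad W(t\rho)\le\frac{W(\rho)}{\kappa(t)}.\tag{3}$$

Since $\sum_{b\in\mathbb Z}\kappa(2^bt)\le7$ for every $t>0$, we also have

$$\sum_bW(2^{-b})\le7\|g\|_1,\qquad\sum_bA(2^{-b})\le10K.\tag{4}$$

Let $F(s)=\sum_jc_j/(s+\lambda_j)^2$ be the Laplace transform of $yg(y)$. The residues of $F(s)e^{sz}$ sum to $zg(z)$.

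**Step 1: a bound on the transform.** We claim that if $|s|=\rho$, and either $|\arg s|\le3\pi/4$ or $A(\rho)\le1/2$, then

$$|sF(s)|\le4e^{28A(\rho)}W(\rho).\tag{5}$$

For $|\arg s|\le\pi/4$, the inequality $te^{-t/\sqrt2}\le\kappa(t)$ gives $|sF(s)|\le W(|s|)$ directly.

The remaining points lie in the sector $\Omega=\{|\arg(-s)|\le3\pi/4\}$. Fix $\rho$, let $\zeta=\sqrt{-s}$ with $\operatorname{Re}\zeta>0$, and define on $\Omega$

$$\Phi(s)=sF(s)\,\frac{\zeta\sqrt\rho}{(\zeta+\sqrt\rho)^2}\prod_{j=1}^K\left(\frac{\zeta-\sqrt{\lambda_j}}{\zeta+\sqrt{\lambda_j}}\right)^2 .$$

The product cancels the poles of $F$ and has modulus at most $1$. The middle factor has modulus at most $\kappa(\rho/|s|)$, and at least $1/4$ when $|s|=\rho$.

Thus $\Phi$ is holomorphic inside $\Omega$ and tends to $0$ at $0$ and at $\infty$. On the two boundary rays, (3) gives $|\Phi(s)|\le W(|s|)\kappa(\rho/|s|)\le W(\rho)$. By the maximum principle, $|\Phi|\le W(\rho)$ throughout $\Omega$.

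Now take $s\in\Omega$ with $|s|=\rho$. Either hypothesis of the claim implies

$$|\zeta-\sqrt{\lambda_j}|\ge\sin(\pi/8)\max\{\sqrt\rho,\sqrt{\lambda_j}\}.$$

Under the first hypothesis, this is because $|\arg\zeta|\ge\pi/8$. Under the second, it is because $\kappa(\rho/\lambda_j)\le1/2$. Hence

$$\left|\frac{\zeta+\sqrt{\lambda_j}}{\zeta-\sqrt{\lambda_j}}\right|^2=1+\frac{4\sqrt{\lambda_j}\operatorname{Re}\zeta}{|\zeta-\sqrt{\lambda_j}|^2}\le1+28\,\kappa(\rho/\lambda_j).$$

Multiplying over $j$ and using (3) proves (5).

**Step 2: growth near one cell.** The function $400A(\rho)/\rho$ decreases strictly and continuously from $\infty$ to $0$. Let $r(x)$ be its inverse. A decreasing function and its inverse have the same integral, and $\int_0^\infty\kappa(t)\,dt/t=4$. Therefore

$$\sum_b2^br(2^b)\le2\int_0^\infty r(x)\,dx=800\int_0^\infty A(\rho)\frac{d\rho}\rho\le CK.\tag{6}$$

Fix a cell $[x,2x)$, and let $z$ lie in the disk $|z-3x/2|\le3x/4$. Then $|\arg z|\le\pi/6$ and $3x/4\le|z|\le9x/4$. Write $t=|s|x$. We have $|e^{sz}|\le e^{9t/4}$ for all $s$, and $|e^{sz}|\le e^{-t/6}$ when $|\arg s|\ge3\pi/4$.

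If $t\ge\max\{1,xr(x)\}$, then $A(|s|)\le t/400$. So wherever (5) applies, it combines with (3) to give

$$|sF(s)|\le4\sqrt t\,e^{0.07t}\,W(1/x).\tag{7}$$

Put $t_0=1+xr(x)$. Integrate $F(s)e^{sz}$ along the two rays $\{\arg s=\pm3\pi/4,\ t\ge t_0\}$, joined by the arc $\{t=t_0,\ |\arg s|\le3\pi/4\}$. This contour can be closed on the left, and it then encloses every pole. By (7), the rays contribute at most $CW(1/x)$, and the arc contributes at most $Ce^{3t_0}W(1/x)$. Consequently

$$|zg(z)|\le Ce^{3xr(x)}\,W(1/x).\tag{8}$$

**Step 3: cells far from all the scales $1/\lambda_j$.** Let $\tau\le1/400$ be a constant, fixed in Step 4. Call the cell $[x,2x)$ *inactive* if $A(1/x)\le\tau$, and *active* otherwise.

For an inactive cell we have $xr(x)\le1$. By (3), there is no pole with $\tau\le t\le1/\tau$. Also $A(|s|)\le\sqrt\tau\le1/2$ on the circles $t=\tau$ and $t=1/\tau$, so (5) holds on the whole of both circles.

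All residues of $F$ itself vanish. The poles with $t<\tau$ therefore contribute

$$\frac1{2\pi i}\oint_{t=\tau}F(s)\,(e^{sz}-1)\,ds$$

to $zg(z)$. On this circle $|sF(s)|\le C\tau^{-1/2}W(1/x)$ and $|e^{sz}-1|\le3\tau$. So this contribution has modulus at most $C\sqrt\tau\,W(1/x)$.

The other poles are enclosed by the boundary of the region $\{t\ge1/\tau,\ |\arg s|\ge3\pi/4\}$. There (7) gives $|sF(s)e^{sz}|\le4\sqrt t\,e^{-t/12}W(1/x)$. Integrating against $|ds|/|s|$ again gives at most $C\sqrt\tau\,W(1/x)$. Thus every inactive cell satisfies

$$\int_x^{2x}|g|\le C\sqrt\tau\,W(1/x),\tag{9}$$

where $C$ does not depend on $\tau$.

**Step 4: the space $V$.** Let $V$ consist of the functions that vanish on inactive cells and are polynomials of degree below

$$N_x=\lceil8xr(x)+2\ln(1/\tau)\rceil$$

on each active cell $[x,2x)$. This space depends only on the given list of cells.

Define $v\in V$ by taking, on each active cell, the Taylor polynomial of $g$ at $3x/2$. By (8) and Cauchy's estimate, the $L^1$ error on that cell is at most

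$$C(2/3)^{N_x}e^{3xr(x)}W(1/x)\le C\sqrt\tau\,W(1/x).$$

Together with (9) and (4), this gives $\|g-v\|_1\le7C\sqrt\tau\,\|g\|_1$. Fix $\tau$ so that the right side is at most $\|g\|_1/8$. By (4) there are at most $10K/\tau$ active cells. Then (6) gives $\dim V=\sum N_x\le CK$. ∎

### A.2 Proof of Lemma 3.3

Let $g=f-f'$ be a difference of two mixtures. A nonzero sum of $2k$ real exponentials has fewer than $2k$ real zeros, by Rolle's theorem. So $\{g>0\}$ is a union of at most $2k$ intervals. Together with Lemma 2.2, this proves the last assertion of the lemma. It also proves the whole lemma when $d_{\rm s}\ge k/2$.

In the remaining cases we use a family $\mathcal S$ of the form in Lemma 2.2. To obtain property 1, it suffices to find $v$, a polynomial of degree below $N_i$ on each $J_i$, such that

$$\|g-v\|_1\le\tfrac14\|g\|_1+\gamma.\tag{10}$$

Indeed, $S=\{v>0\}$ belongs to $\mathcal S$. Since $\int g=0$,

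$$2\int_Sg=\int g\,(1_S-1_{S^c})\ge\|g\|_1-2\|g-v\|_1\ge\mathrm{TV}(f,f')-2\gamma .$$

For property 2 we use $P([x,\infty))\le e^{-x}$, which holds because all rates are at least $1$.

**Case $R\le h$.** Write $g=\sum_jc_je^{-\lambda_jx}$. A member of $\mathcal F_0$ has at most $k$ rates, and at most $N$ in each cell. Hence $\sum_j\lambda_j\le ChR$.

The Laplace transform $G(s)=\sum_jc_j/(s+\lambda_j)$ is bounded by $\|g\|_1$ on $\{\operatorname{Re}s\ge0\}$. By the maximum principle, $G(s)\prod_j\frac{s+\lambda_j}{s-\lambda_j}$ obeys the same bound on $\{\operatorname{Re}s\le0\}$. Put $r=2\sqrt{hR}\ge2R$. On the circle $|s|=r$ we obtain

$$|G(s)|\le\|g\|_1\prod_j(1+4\lambda_j/r)\le e^{Cr}\|g\|_1 .$$

Integrating $G(s)e^{sz}$ over this circle gives $|g(z)|\le re^{Cr+r|z|}\|g\|_1$ for all complex $z$.

Take $J_0=[0,1)$, $J_i=[2^{i-1},2^i)$ for $i\ge1$, and $N_i=\lceil C2^ir\rceil$. Apply Cauchy's estimate on the disk $|z|\le2^{i+1}$. The Taylor polynomial at $0$ has $L^1(J_i)$ error at most $2^{-i}\|g\|_1/8$, and summing over $i$ gives (10). Moreover,

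$$\sum_i\sqrt{N_iP(J_i)}\le C\sqrt r\le C\sqrt{d_{\rm s}},$$

so Lemma 2.2 gives property 2.

**Case $R>h$ and $d_{\rm s}<k/2$.** Here $d_{\rm s}\ge h\ln2$, so $h<k$ and thus $h=\ln(1/\alpha)$. Take $J_0=[0,h/R)$ and $J_i=[2^{i-1}h/R,2^ih/R)$ for $i\ge1$. Let all $N_i$ equal $N'=\lceil Ch\rceil$.

Fix $\lambda\le R$ and approximate $e_\lambda$ by Taylor polynomials. On $J_0$, the disk $|z|\le2h/R$ gives an $L^1$ error of at most $2^{1-N'}he^{2h}$. On $J_i=[x,2x)$, the disk $|z-3x/2|\le x$ gives an error of at most $2^{1-N'}\lambda xe^{-\lambda x/2}$. These errors sum to at most $e^{-h}/80=\gamma/2$. Taylor truncation is linear, so the same bound holds for every mixture, and (10) follows.

Only $O(1+\ln(R/h))$ of the intervals start below $1$. Apply Cauchy–Schwarz to these intervals and the tail bound to the others. This gives

$$\sum_i\sqrt{N_iP(J_i)}\le C\sqrt{h\,(1+\ln(R/h))}\le C\sqrt{d_{\rm s}},$$

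and property 2 follows from Lemma 2.2. ∎

### A.3 Proof of Lemma 5.2

Substitute $u=e^{-\nu x/a}=\cos^2(\vartheta/2)$, with $\vartheta\in[0,\pi)$. When $x$ has density $e_\nu$, the angle $\vartheta$ has density

$$w(\vartheta)=a\cos^{2a-1}(\vartheta/2)\sin(\vartheta/2).$$

Since $\cos y\le e^{-y^2/2}$ on $[0,\pi/2]$, we have $w\le\sqrt a$ everywhere. Since $\cos y\ge e^{-y^2}$ on $[0,1]$, we have $w\ge c\sqrt a$ on $I=[a^{-1/2},2a^{-1/2}]$.

The Jackson kernel

$$J(t)=\left(\frac{\sin(qt/2)}{q\sin(t/2)}\right)^4$$

is an even trigonometric polynomial of degree $2q-2$. It satisfies $J(t)\ge1/2$ for $|t|\le1/q$, and $0\le J(t)\le\min\{1,(\pi/(q|t|))^4\}$ for $|t|\le\pi$.

For a large constant $B$, choose $\lfloor q/(2B\sqrt a)\rfloor$ disjoint subintervals $I_i\subseteq I$ of length $2B/q$, with centers $\vartheta_i$. The function

$$Q_i(u)=J(\vartheta-\vartheta_i)+J(\vartheta+\vartheta_i)$$

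is even in $\vartheta$, so it is a polynomial in $u$ of degree at most $2q-2$. The distance from $\vartheta+\vartheta_i$ to $2\pi\mathbb Z$ is at least $|\vartheta-\vartheta_i|$. The bounds on $J$ and $w$ therefore give

$$\int_{I_i}Q_iw\,d\vartheta\ge\frac{c\sqrt a}{q},\qquad\int_{[0,\pi)\setminus I_i}Q_iw\,d\vartheta\le\frac{C\sqrt a}{qB^3}.\tag{11}$$

When $a=1$, multiply each $Q_i$ by the polynomial $\Pr[\mathrm{Bin}(8q,u)\ge q]$. This factor has degree at most $8q$, is divisible by $u^q$, and takes values in $[0,1]$ for $u\in[0,1]$. It is at least $1/2$ for $\vartheta\in I$, where $u\ge1/4$. So (11) still holds, with $c$ halved.

Now set

$$\phi_i(x)=\frac{Q_i(e^{-\nu x/a})\,e_\nu(x)}{\int_0^\pi Q_iw\,d\vartheta},\qquad S_i=\{x:\vartheta(x)\in I_i\}.$$

For $B$ large, (11) shows that these probability densities are separated by the sets $S_i$. Since $Q_i\le2$, it also gives $\phi_i\le(Cq/\sqrt a)\,e_\nu$.

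The normalized polynomial has degree below $10q$ and is bounded by $Cq$ on $[0,1]$. Bernstein's growth inequality bounds it by $e^{Cq}$ on the unit circle, so its coefficients are at most $e^{Cq}$ in absolute value. The identity

$$u^je_\nu=(1+j/a)^{-1}e_{\nu(1+j/a)}$$

then gives the stated expansion. Finally, when $a=1$, only powers $j\ge q$ occur, and $\vartheta\in[1,2]$ implies $\nu x=-2\ln\cos(\vartheta/2)\in[1/4,5/4)$. ∎
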